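# A SHORT PROOF OF THE STEPHEN–TUNÇEL THEOREM ON SEMIDEFINITE LIFTINGS OF THE MATCHING POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stephen and Tunçel showed that the Lovász–Schrijver semidefinite procedure, started from the non-negativity and degree constraints, takes exactly $n$ iterations to reach the matching polytope of the clique on $2n+1$ nodes, and at most $\lfloor |V|/2\rfloor$ iterations on any graph with node set $V$. We give a short, self-contained proof. The lower bound is a single induction, whose certificate matrices are positive semidefinite by definition. No eigenvalue is computed or quoted.

## 1. Introduction

The semidefinite procedure of Lovász and Schrijver (1991) repeatedly tightens a relaxation of a 0-1 program until only the convex hull of the 0-1 solutions remains. They asked how many iterations this takes for matchings. Stephen and Tunçel (1999) proved that the answer is $n$ for the clique on $2n+1$ nodes.

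The difficulty lies in the lower bound. Stephen and Tunçel first prove, by a separate induction, a lemma that transfers points from one clique to a larger one. They then prescribe a matrix entry by entry, check explicit decompositions of its columns, and prove it positive semidefinite by finding all its eigenspaces. Hong and Tunçel (2008) developed a general framework for such transfer maps. Au, Lindzey and Tunçel (2020) analyze hypergraph matchings using the known spectra of association schemes. Grigoriev (2001) and Potechin (2017) prove related lower bounds for sum-of-squares proofs, by a reduction from Tseitin equations and by representation theory, respectively.

We reverse the order of the work. The matrix is *defined* as

$$
Y=xx^T+\lambda\sum_s ss^T ,
$$

where $x$ is the fractional point, $s$ runs over the 4-cycles with alternating signs, and $\lambda>0$ is chosen to make the diagonal equal to $x$. Thus $Y$ is positive semidefinite, and its rows and columns satisfy the degree constraints with equality. Together with symmetry, these equations yield every remaining condition. The spectral analysis and the explicit decompositions disappear. So does the transfer lemma, because the induction runs over the matchings of one fixed clique.

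Several ingredients are borrowed. The fractional point and the idea of fixing one edge per iteration are those of Stephen and Tunçel. The matrix also turns out to be theirs, and signed even cycles occur in their paper as eigenvectors. Building certificates that are positive semidefinite by design is an idea used elsewhere, for instance by Kunisky (2020). Our contribution is to take the formula above as the definition and derive everything from it. The upper bound is not new: it is the argument of Lovász and Schrijver (1991, Lemma 1.5); see also Goemans and Tunçel (2001, Theorem 3.6). We prove it in full for arbitrary non-negative weights, so that Edmonds' (1965) description of the matching polytope is not needed.

## 2. Matching polytope and its relaxation

Let $G=(V,E)$ be a finite undirected graph without loops. Write $\delta(v)$ for the set of edges at a node $v$, and $E(U)$ for the set of edges with both ends in $U\subseteq V$. Vectors are indexed by $\{0\}\cup E$, the unit vectors are $e_0$ and $e_f$ for $f\in E$, and $x(F):=\sum_{f\in F}x_f$. In homogeneous form, the relaxation is the cone

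$$
P:=\{x\ge 0:\ x(\delta(v))\le x_0\ \text{ for all } v\in V\}.
$$

Let $P_I$ be the cone generated by the 0-1 vectors of $P$. Its section at $x_0=1$ is the matching polytope. For the clique on $2n+1$ nodes, these cones are denoted $P(2n+1)$ and $P_I(2n+1)$. We also use the linear space defined by the *degree equations*,

$$
L:=\{z:\ z(\delta(v))=z_0\ \text{ for all } v\in V\}.
$$

## 3. Lovász–Schrijver operator

**Definition 3.1.** Let $K\subseteq P$ be a convex cone. A vector $x$ belongs to $N_+(K)$ if there is a matrix $Y$, called a *certificate* for $x$, such that

1. $Y$ is symmetric and positive semidefinite;
2. $Ye_0=\operatorname{Diag}(Y)=x$;
3. $Ye_0\in K$, and $Ye_f,\ Y(e_0-e_f)\in K$ for all $f\in E$.

Put $N_+^0(P):=P$ and $N_+^r(P):=N_+(N_+^{r-1}(P))$.

The set $N_+(K)$ is a convex cone contained in $K$. It retains every 0-1 vector $x$ of $K$, with certificate $xx^T$. Hence

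$$
P\supseteq N_+(P)\supseteq N_+^2(P)\supseteq\cdots\supseteq P_I. \tag{1}
$$

## 4. Construction of certificates from 4-cycles

In this section $G$ is the clique on $2n+1$ nodes. Let $M$ be a matching whose set $U$ of uncovered nodes has $|U|\ge3$. Define $x^M$ by $x^M_0:=1$ and

$$
x^M_f:=\begin{cases}1&\text{if } f\in M,\\[2pt] 1/(|U|-1)&\text{if } f\in E(U),\\[2pt] 0&\text{otherwise.}\end{cases}
$$

Then $x^M\in P\cap L$.

**Lemma 4.1.** *Let $r\geq 0$ be an integer. If $M$ leaves exactly $2r+3$ nodes uncovered, then $x^M\in N_+^r(P)$.*

*Proof.* We use induction on $r$, the case $r=0$ being the statement $x^M\in P$. Let $r\ge1$, so that $|U|\ge5$. Write $x:=x^M$, $p:=1/(|U|-1)$ and $K:=N_+^{r-1}(P)$.

Let $\mathcal S$ be the set of vectors $e_{hi}-e_{ij}+e_{jk}-e_{kh}$ with $h,i,j,k$ distinct nodes of $U$. By symmetry, every edge of $E(U)$ lies in the support of the same number $t>0$ of them. Set

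$$
Y:=xx^T+\frac{p-p^2}{t}\sum_{s\in\mathcal S}ss^T .
$$

Condition 1 holds because $0<p<1$. Since $x_0=1$ and every $s_0=0$, we have $Ye_0=x$. On $E(U)$ the diagonal of $Y$ equals $p^2+(p-p^2)=p$. In all other coordinates every $s$ vanishes and $x$ is 0 or 1. So condition 2 holds. Moreover, $x$ and all $s\in\mathcal S$ lie in $L$, so *every row and column of $Y$ lies in $L$*. We deduce condition 3 from this.

Let $f\in E(U)$ and $z:=Ye_f/p\in L$. Then $z_f=1$, and $z$ agrees with $x$ in all coordinates outside $E(U)$. In particular, $z_0=1$ and $z$ vanishes on the edges leaving $U$. The matrix $Y$ is invariant under permutations of $U$. Hence $z$ takes a single value $\alpha$ on the edges of $E(U)$ sharing exactly one end with $f$, and a single value $\beta$ on those disjoint from $f$. The degree equations at an end of $f$ and at a node of $U$ outside $f$ read

$$
1+(|U|-2)\alpha=1,\qquad 2\alpha+(|U|-3)\beta=1 .
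$$

So $\alpha=0$ and $\beta=1/(|U|-3)$, that is, $z=x^{M\cup\{f\}}$. By induction, $Ye_f\in K$ for all $f\in E(U)$.

For $f\notin E(U)$ we have $Ye_f=x_fx$, which is zero if $f$ leaves $U$. The degree equation at $v\in U$, applied to each row of $Y$, therefore gives

$$
x=Ye_0=\sum_{g\in\delta(v)\cap E(U)}Ye_g\in K .
$$

If $f\in E(U)$, take $v$ to be an end of $f$ and omit the term $g=f$ to get $Y(e_0-e_f)\in K$. If $f\notin E(U)$, then $Ye_f$ and $Y(e_0-e_f)$ are $0$ and $x$ in some order, and both lie in $K$. Thus $x\in N_+(K)$. ∎

## 5. Number of iterations for the matching problem

Now let $G$ be arbitrary. For weights $w\in\mathbb R^E$, write $w\cdot x:=\sum_{f\in E}w_fx_f$, and let $\mu(w)$ be the largest weight of a matching.

**Lemma 5.1.** *Let $r\ge0$ be an integer. If $w\ge0$ and every matching in the support of $w$ has at most $r$ edges, then $w\cdot x\le\mu(w)x_0$ for all $x\in N_+^r(P)$.*

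*Proof.* We use induction on $r$. The claim is trivial for $w=0$, which covers $r=0$. Assume $w\ne0$, so that $r\geq1$ and $\mu(w)>0$, and let $Y$ be a certificate for $x$.

Fix an edge $f$ with $w_f>0$. The column $z:=Ye_f$ lies in $N_+^{r-1}(P)\subseteq P$ and has $z_f=z_0$, so it vanishes on all other edges meeting $f$. Obtain $w'$ from $w$ by giving weight zero to $f$ and to those edges. Every matching in the support of $w'$ can be extended by $f$. Hence the induction hypothesis applies to $w'$, and

$$
w\cdot z=w_fz_0+w'\cdot z\le\big(w_f+\mu(w')\big)z_0\le\mu(w)z_0 .
$$

With $u:=\mu(w)e_0-\sum_f w_fe_f$, this says that $u^TYe_f\ge0$ whenever $w_f>0$. Therefore

$$
0\le u^TYu=\mu(w)\,u^Tx-\sum_f w_f\,u^TYe_f\le\mu(w)\,u^Tx ,
$$

and $u^Tx\ge0$ is the required inequality. ∎

**Theorem 5.1** (Stephen and Tunçel (1999))**.** *For every $n\ge1$,*

$$
N_+^{n-1}(P(2n+1))\supsetneq P_I(2n+1)=N_+^{n}(P(2n+1)).
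$$

*Moreover, $N_+^{\lfloor|V|/2\rfloor}(P)=P_I$ for every graph $G=(V,E)$.*

*Proof.* Lemma 4.1 with $M=\emptyset$ gives $x^\emptyset\in N_+^{n-1}(P(2n+1))$. We have $x^\emptyset_0=1$ and $x^\emptyset(E)=n+\frac12$, whereas a matching has at most $n$ edges. So $x^\emptyset\notin P_I(2n+1)$, and the inclusion given by (1) is strict.

It remains to prove the last assertion, which contains the displayed equality. By (1), it can fail only if some $x\in N_+^{\lfloor|V|/2\rfloor}(P)$ lies outside $P_I$. The only point of $P$ with $x_0=0$ is $0$, so we may scale to $x_0=1$. Separating $x$ from the matching polytope gives $w\in\mathbb R^E$ with $w\cdot x>\mu(w)$. Replace the negative entries of $w$ by zero. This does not decrease $w\cdot x$, because $x\geq0$. It does not change $\mu(w)$, because subsets of matchings are matchings. Since no matching has more than $\lfloor|V|/2\rfloor$ edges, this contradicts Lemma 5.1. ∎

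The same argument shows that $\nu$ iterations suffice when the largest matching of $G$ has $\nu$ edges. The odd order matters in the lower bound: the clique on $2n$ nodes needs only $n-1$ iterations (Goemans and Tunçel 2001, §3.1).
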